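# How Much Alignment Does Wireless Federated Learning Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study federated learning of a smooth non-convex loss from i.i.d. data over a fading multiple access channel. Chang, Mohamed and Tandon showed that power alignment can be dropped when the channel gains are known, with an $\mathcal O(1/\sqrt T)$ rate. We let each gain have an unknown Gaussian part of any size, so that even the signs of the gradients may be misaligned. For every profile of powers and fading statistics, we give a cut-set formula for the number of rounds that suffices to reach a stationary point. Under the variance assumption of the earlier work, the rate becomes $\mathcal O(1/T)$. In high dimension, we prove a converse against arbitrary encoders with memory and feedback. The complexity is determined up to a universal constant if all Rician factors are at least one, and up to a polylogarithmic factor for every profile if the fading is independent across symbols. For $K$ identical users, and a gradient step that needs $n$ samples, linear speedup needs no alignment when $K\le\sqrt n$. Beyond a polylogarithmic multiple of $\sqrt n$ and up to $K=n$, it holds exactly when the Rician factor is $\Omega(K/n)$.**

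***Index Terms*—Federated learning, over-the-air aggregation, Rician fading, minimax complexity.**

## I. Introduction

In wireless federated learning (FL), users transmit simultaneously and the channel adds their gradients for a parameter server (PS). Standard designs invert the channel, so that all gradients arrive with the same coefficient [2], or at least correct its phase [3]. Chang, Mohamed and Tandon [1] asked whether alignment is necessary. For i.i.d. bounded gradients and known gains, they proved that full power transmission reaches a stationary point at rate $\mathcal O(1/\sqrt T)$, with a constant that is not dictated by the weakest user.

Later work has relaxed alignment in other ways, and also covers non-i.i.d. data. Abrar and Michelusi [4] trade bias against variance. Xiang et al. [5] remove the bias and obtain $\mathcal O(1/\sqrt T)$ with local channel knowledge. Non-coherent schemes [6], [7] need no instantaneous channel knowledge, but the leading $\mathcal O(1/\sqrt T)$ term of the non-convex bound in [7] does not vanish as users are added. Each of these results analyzes a particular scheme, so none can show that alignment is ever necessary.

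Converses are known for convex optimization and estimation over Gaussian channels with known gains [8]–[10]. The harm done by zero-mean fading was observed for type-based transmission in [11]. For non-convex losses, the closest results are [12], [13]. They concern separate digital links, and their lower bounds assume zero-respecting algorithms and random sparsification.

**Main Contributions:** We determine how the round complexity depends on the degree of alignment.

1. Theorem 1 gives an upper bound for every heterogeneous profile of powers, mean gains and fading variances. It needs no bound on the gradients. For fixed known gains it is never worse than [1, Theorem 2], up to a constant, and it improves $\mathcal O(1/\sqrt T)$ to $\mathcal O(1/T)$.
2. Theorem 2 gives a converse of the same form that allows nonlinear coding, memory and feedback, with a version for local steps. Its main tool simulates a partially aligned channel by announcements that keep the users' data conditionally independent.
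3. Two corollaries identify how much alignment is needed. A Rician factor of one is always as good as perfect channel knowledge, and for many identical users the threshold for linear speedup is of order $K/n$.

## II. System Model

**Wireless Channel Model:** In round $t$, user $k\in[K]$ sends $\mathbf x_{k,t}\in\mathbb R^d$ and the PS receives

$$\mathbf y_t=\sum_{k=1}^K\mathbf h_{k,t}\odot\mathbf x_{k,t}+\mathbf n_t,\qquad \mathbf n_t\sim\mathcal N(0,N_0\mathbf I),$$

where $\odot$ is the entrywise product. Each entry of $\mathbf h_{k,t}$ has law $\mathcal N(m_k,v_k^2)$. The fading vectors are independent across users and rounds, and nobody observes them. Their laws are known, so we may take $m_k\ge0$. Entries within a block may be dependent, which includes flat fading.

The Rician factor $\kappa_k=m_k^2/v_k^2$ measures the alignment of user $k$. Known gains correspond to $v_k=0$, and a uniformly random sign to $m_k=0$.

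As in [1], we require $\mathbb E\|\mathbf x_{k,t}\|^2\le P_k$. Put

$$a_k=m_k\sqrt{P_k/(dN_0)},\qquad b_k=v_k\sqrt{P_k/(dN_0)},$$

and assume that these are not all zero. From now on we rescale so that the gains are $\mathcal N(a_k,b_k^2)$, the noise has unit variance, and the constraint is $\mathbb E\|\mathbf x_{k,t}\|^2\le d$.

**Federated Learning Problem:** The loss $F:\mathbb R^d\to\mathbb R$ is $\mu$-smooth, and $F(\mathbf 0)-\inf F\le R$. In each round, each user queries one point $\mathbf w$ and receives a fresh, independent stochastic gradient $\mathbf g$. Its law depends only on $\mathbf w$ and satisfies

$$\mathbb E\,\mathbf g=\nabla F(\mathbf w),\qquad \mathbb E\|\mathbf g-\nabla F(\mathbf w)\|^2\le\epsilon\|\nabla F(\mathbf w)\|^2+\sigma^2.\tag{1}$$

The variance assumption of [1] is the case $\sigma=0$.

A *protocol* may use shared and private randomness. Each user transmits any function of what it has seen, and $\mathbf y_t$ is broadcast after round $t$. After $T$ rounds the PS outputs $\hat{\mathbf w}$. A protocol is *PS-driven* if, as in federated SGD, the query points depend only on past channel outputs and shared randomness. It is *$\delta$-accurate* if, on every problem above, it meets the power constraints and $\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\le\delta^2$.

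Let $T^*$ be the least $T$ of a $\delta$-accurate PS-driven protocol, and write

$$N=\mu R/\delta^2,\qquad n=1+\epsilon+\sigma^2/\delta^2.$$

Up to constants, mini-batch SGD takes $N$ steps with $n$ samples each. The letter $c$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants.

## III. Main Results & Discussions

For a set of users $U$, define $C(U)=C_1(U)+C_2(U)$, where

$$C_1(U)=\max_{p\in[0,1]^U}\frac{\big(\sum_{k\in U}a_kp_k\big)^2}{1+\sum_{k\in U}b_k^2p_k^2},\qquad C_2(U)=\min\Big\{1,\sum_{k\in U}b_k^2\Big\}.$$

The first term is the best signal-to-noise ratio (SNR) of coherent superposition. The second accounts for signaling through received energy. With the convention $1/0=\infty$, let

$$\mathsf B(C)=1+\max_{S\subseteq[K]}\ \min\left\{\frac n{|S|},\ \frac1{C(S^c)}+\sqrt{\frac n{C(S^c)}}\right\},\qquad B^*=\mathsf B(C).\tag{2}$$

We will show that $B^*$ is the number of rounds that one gradient step costs. For every cut $S$, either the users in $S$ must draw $n$ samples themselves, or the other users must convey the gradient through the channel.

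### A. FL Transmission Schemes over the Fading MAC

Put $B=\lceil B^*\rceil$, $\alpha=n/B$, $\theta=(1+\alpha)/B$ and $G^2=2(1+\alpha)\delta^2$. A *step* lasts $2B$ rounds. During the first $B$ rounds, user $k$ is silent and averages $B$ gradients at the current model into $\bar{\mathbf g}_k$. During the remaining rounds it sends $\mathbf z_k=\sqrt d\,\bar{\mathbf g}_k/G$ by one of two schemes.

**1. Superposition:** User $k$ sends $p_k\mathbf z_k$ in every round, where $p_k\in[0,1]$. The estimate $\hat{\mathbf g}$ is the average received vector times $G/(\sqrt d\sum_ka_kp_k)$.

**2. Scheduled Energy:** For every round and coordinate $i$, shared randomness draws a uniform sign $e$ and selects at most one user. User $k$ is selected with probability $\pi_k$, and then sends $\sqrt{(ez_{k,i})_+/(a_k^2+b_k^2)}$. The PS records $2e(y^2-1)/\sum_k\pi_k$, or zero if nobody was selected. The estimate $\hat{\mathbf g}$ is the average record times $G/\sqrt d$. Energy detection with a shared sign is taken from [6], [7].

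Starting from $\mathbf w_0=\mathbf 0$, the PS makes $J$ updates $\mathbf w_{j+1}=\mathbf w_j-\eta\hat{\mathbf g}_j$. It outputs one of $\mathbf w_0,\dots,\mathbf w_{J-1}$ uniformly at random. To spread the expected energy over the rounds, the start is delayed by a number of idle steps that is uniform on $\{0,\dots,J-1\}$.

### B. Convergence Rate

**Theorem 1.** *Let $N\ge1$, $\eta=1/(300\mu)$ and $J=\lceil600N\rceil$. One of the two schemes, with the parameters in Lemma 1 of Appendix A, is $\delta$-accurate. Consequently,*

$$T^*\le5000\,NB^*.$$

To compare with [1], take fixed known gains, $\sigma=0$, $\|\mathbf g\|\le L$ and $\delta\le L$. Let $A=\sum_ka_k$ and $K_{\rm eff}=A^2/\sum_ka_k^2$. In [1, Theorem 2], the factor called $m_t$ equals $2x_t-(1+\epsilon/K_{\rm eff})x_t^2$, where $x_t$ is the ratio of the unbiased scaling to the chosen one. The noise term of round $t$ there is $x_t^2L^2/A^2$. Since $m_t\le\min\{2x_t,(1+\epsilon/K_{\rm eff})^{-1}\}$, that bound certifies accuracy $\delta$ only when

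$$T\gtrsim N\Big(1+\frac\epsilon{K_{\rm eff}}+\frac{L^2}{\delta^2A^2}\Big).\tag{3}$$

In (2), every cut has $C(S^c)\ge A^2/4$ or, by Cauchy–Schwarz, $|S|\ge K_{\rm eff}/4$. Also, (1) holds with $(\epsilon,\sigma)$ replaced by $(0,L)$. Theorem 1 therefore gives

$$T^*\lesssim N\Big(1+\frac\epsilon{K_{\rm eff}}+\frac1{A^2}+\frac{\min\{\sqrt\epsilon,\,L/\delta\}}A\Big).$$

This is at most a constant times (3), and it grows as $\delta^{-2}$ instead of $\delta^{-4}$. Appendix A ends with an $\mathcal O(1/T)$ bound for known gains that vary in time.

We now state the converse. Let $\ell=\log(d+\sum_kb_k^2)$ and $C_3(U)=\big(\sum_{k\in U}\sqrt{a_k^2+b_k^2}\big)^2$. Define

$$C^+=\begin{cases}\min\{C_1+\ell^4C_2,\ C_3\}&\text{if the entries of each }\mathbf h_{k,t}\text{ are independent},\\ C_3&\text{otherwise.}\end{cases}$$

**Theorem 2.** *There is a universal constant $c_1$ such that, if $N\ge c_1$ and $d\ge c_1\ell^2KNB^*$, then*

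$$T^*\gtrsim N\,\mathsf B(C^+).$$

*Moreover, every $\delta$-accurate protocol, whether PS-driven or not, has $T\gtrsim N\min\{\mathsf B(C^+),n\}$.*

Minkowski's inequality gives $C\le C^+$. For independent entries we also have $C^+\le\ell^4C$, and hence

$$NB^*/\ell^4\lesssim T^*\lesssim NB^*$$

for every profile. When $B^*\lesssim n$, local steps cannot improve on this lower bound. The logarithm multiplies only $C_2$, so the bounds often match up to a constant. Both corollaries below assume the hypotheses of Theorem 2.

**Corollary 1.** *Suppose $v_k\le m_k$ for all $k$, and let $C_0(U)=(\sum_{k\in U}a_k)^2$. For any dependence within a block, $T^*\asymp N\,\mathsf B(C_0)$. This is the complexity with perfectly known gains $m_k$.*

**Corollary 2.** *Suppose the fading entries are independent and the users are identical, with Rician factor $\kappa\le1$, total SNR $K(a^2+b^2)\ge1$, and $K\le n$. Then*

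$$N\Big(\frac nK+\sqrt{\frac n{\ell^4+K\kappa}}\Big)\lesssim T^*\lesssim N\Big(\frac nK+\sqrt{\frac n{1+K\kappa}}\Big).\tag{4}$$

*The lower bound holds for all $\delta$-accurate protocols.*

**Remark 1.** *Several ingredients are borrowed. Local batching followed by repeated noisy transmission, and the resulting square-root term, appear for digital links in [12], [13]. Reducing the effective noise by amplifying small updates is used in [14]. Randomly rotated chains come from [15], [16]. Product structure and information bounds on the score are used as in [17], [18]. Identity (8) below is the classical unbiased estimator of exponential reliability [19]. To our knowledge, the characterization (2) and the simulation of partially aligned channels in Lemma 3 are new.*

## IV. Examples

We evaluate the bounds analytically in two settings, and report no numerical experiments.

*Homogeneous users.* Consider Corollary 2, and say that linear speedup holds if $T^*=\mathcal O(Nn/K)$. If $K\le\sqrt n$, it holds even for $\kappa=0$. If $K/(\ell^2\sqrt n)\to\infty$, then by (4) it holds if and only if $\kappa=\Omega(K/n)$. In the range $\ell^4/K\le\kappa\le K/n$, we have $T^*\asymp N\sqrt{n/(K\kappa)}$. Insufficient alignment thus turns a speedup of order $K$ into one that grows as $\sqrt K$, whatever code is used.

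*Heterogeneous users.* As in the experiments of [1], take two groups with $v_k\le m_k$. There are $K_1\ge1$ strong users with $a_k\ge1$, and $K_2\ge K_1$ weak users with $a_k=a$. Then

$$T^*\asymp N\Big(1+\frac nK+\min\Big\{\frac n{K_1},\frac{\sqrt n}{K_2a}\Big\}\Big).$$

For the lower bound, apply Corollary 1 with $S$ equal to all users and to the strong group. For the upper bound, classify the cuts by whether they contain at least half of each group. Thus the weak group starts to help once $K_2a$ exceeds $K_1/\sqrt n$. This can happen while its total amplitude is still far below that of the strong group.

## V. Conclusion

A single cut-set quantity describes how power, fading and gradient noise limit wireless FL with i.i.d. data. It shows that alignment can be dropped entirely for a moderate number of users, and that a specific amount becomes necessary as users are added.

Some questions remain open. The general bounds differ by a factor $\ell^4$. For flat fading with small Rician factors, the converse need not match Theorem 1. The converse uses high dimension and Gaussian, hence unbounded, gradient noise. Our schemes meet the power constraint in expectation only, and we do not treat non-i.i.d. data.

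## Appendix A: Proof of Theorem 1

We first turn the cut condition into transmission parameters.

**Lemma 1.** *At least one of the following holds.*

*(i) There is $\pi$ with $0\le\pi_k\le\min\{b_k^2,\theta/\alpha\}$ and $\sum_k\pi_k=\theta/2\le1$.*

*(ii) There is $p\in[0,1]^K$ such that, with $A_p=\sum_ka_kp_k$,*

$$\alpha\sum_ka_k^2p_k^2\le6A_p^2,\qquad\theta\Big(1+\sum_kb_k^2p_k^2\Big)\le6A_p^2.$$

*Proof.* If $B\ge x+y$ with $x=1/C$ and $y=\sqrt{n/C}$, then $\theta/C=x/B+(y/B)^2\le1$. So by (2), every $S$ with $|S|<\alpha$ has $C(S^c)\ge\theta$.

Suppose (i) fails. If $\theta>2$, let $S_1=\emptyset$. Otherwise $\sum_k\min\{b_k^2,\theta/\alpha\}<\theta/2$, and we let $S_1=\{k:b_k^2\ge\theta/\alpha\}$. In both cases $|S_1|<\alpha/2$ and $C_2(S_1^c)<\theta/2$. Let

$$S_2=\{k:\ \alpha a_k\ge\sqrt\theta\ \text{ and }\ \alpha a_k^2\ge\theta b_k^2\}.$$

If $|S_2|\ge\alpha/2$, take $p_k=\sqrt\theta/(\alpha a_k)$ on $S_2$ and zero elsewhere. Then $A_p=|S_2|\sqrt\theta/\alpha$ and $b_k^2p_k^2\le1/\alpha$. After division by $A_p^2$, the two left sides in (ii) are at most $\alpha/|S_2|\le2$ and $\alpha^2/|S_2|^2+\alpha/|S_2|\le6$.

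Otherwise $S=S_1\cup S_2$ has $|S|<\alpha$, so $C_1(S^c)\ge\theta/2$. The maximizer $p$, extended by zero, satisfies $\theta(1+\sum b_k^2p_k^2)\le2A_p^2$. Every user in its support violates one of the conditions defining $S_2$. Hence

$$\alpha\sum a_k^2p_k^2\le\sqrt\theta A_p+\theta\sum b_k^2p_k^2\le(\sqrt2+2)A_p^2.\qquad\square$$

We now prove the theorem. Condition on the history before step $j$, and put $r_j=\|\nabla F(\mathbf w_j)\|^2+\delta^2$. The vectors $\bar{\mathbf g}_k$ are independent and unbiased, with variance at most $\alpha r_j$. Thus $\mathbb E\|\mathbf z_k\|^2\le dr_j/(2\delta^2)$. Note also that $G^2/B=2\theta\delta^2$.

In case (ii) we use superposition. Given the $\bar{\mathbf g}_k$, the estimate has mean $\sum_ka_kp_k\bar{\mathbf g}_k/A_p$ and variance $G^2(d+\sum_kb_k^2p_k^2\|\mathbf z_k\|^2)/(dBA_p^2)$. It is therefore unbiased, and

$$\mathbb E\|\hat{\mathbf g}_j\|^2\le r_j\Big(1+\frac{\alpha\sum a_k^2p_k^2+2\theta(1+\sum b_k^2p_k^2)}{A_p^2}\Big)\le19r_j.\tag{5}$$

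In case (i) we use scheduled energy. Given the data, the selected user and $e$, the output $y$ is Gaussian with $\mathbb Ey^2=1+(ez_{k,i})_+$. So $\mathbb E(y^2-1)^2\le\mathbb Ey^4\le6(1+z_{k,i}^2)$. Also $\mathbb E_e[2e(ez)_+]=z$. Given the data, the estimate thus has mean $(2/\theta)\sum_k\pi_k\bar{\mathbf g}_k$. It is unbiased, and

$$\mathbb E\|\hat{\mathbf g}_j\|^2\le r_j+\frac{4\alpha r_j}{\theta^2}\sum_k\pi_k^2+\frac{G^2}B\cdot\frac{48}\theta\Big(1+\frac{r_j}{2\delta^2}\Big)\le147r_j.$$

Both computations are coordinatewise, so dependence within a block plays no role.

Let $M=150$, so that $\eta=1/(2\mu M)$ and $J\ge4MN$. Smoothness gives

$$\mathbb EF(\mathbf w_{j+1})\le\mathbb EF(\mathbf w_j)-\tfrac{3\eta}4\,\mathbb E\|\nabla F(\mathbf w_j)\|^2+\tfrac\eta4\delta^2.$$

Summing over $j$, we obtain

$$\frac1J\sum_{j<J}\mathbb E\|\nabla F(\mathbf w_j)\|^2\le\frac{8M\mu R}{3J}+\frac{\delta^2}3\le\delta^2.\tag{6}$$

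It remains to check the power. In a round of step $j$, a user spends expected energy at most $d\,\mathbb Er_j/(2\delta^2)$. This is immediate for superposition. For scheduled energy, $\pi_k\le b_k^2$ bounds the energy by $\frac12\mathbb E\|\mathbf z_k\|_1\le\frac14(d+\mathbb E\|\mathbf z_k\|^2)$, which suffices because $r_j\ge\delta^2$.

The law of the iterates does not depend on the delay, and a fixed round belongs to step $j$ with probability at most $1/J$. By (6), the expected energy in that round is at most $d$. Finally, $T\le4JB\le5000NB^*$. ∎

*Time-varying known gains.* Let $\sigma=0$, and let $A_t$ and $K_{{\rm eff},t}$ be the values of $A$ and $K_{\rm eff}$ in round $t$. Make one update per round by superposition, with $p_k=1$ and $G^2=(1+\epsilon)\delta^2$. Then $\mathbb E\|\hat{\mathbf g}_t\|^2\le(1+\epsilon/K_{{\rm eff},t})\|\nabla F(\mathbf w_t)\|^2+G^2/A_t^2$. The derivation of (6) applies with $J=T$ whenever $T\ge4MN$, where now

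$$M=1+\frac\epsilon{\min_tK_{{\rm eff},t}}+\frac{1+\epsilon}T\sum_tA_t^{-2}.$$

By (6), the power constraint then holds on average over the $T$ rounds.

## Appendix B: Proof of Theorem 2

We need four lemmas. The first two replace the channel by announcements with a product likelihood. The third builds a loss that hides a chain of vectors, each of which must be learned to constant accuracy. The fourth bounds the cost of learning one such vector. Since $d\ge c_1$, we may assume that $d$ is large.

**Lemma 2.** *Let $X\ge3$, let $\nu\ge50X^4$ be an integer, and put*

$$\Phi(s)=(1-s^2/\nu)_+^\nu\,e^{s^2/2},\qquad q(x)=\frac1{2\pi}\int e^{\mathrm isx}\Phi(s)\,ds.$$

*Then $q$ is real and integrable, its Fourier transform is $\Phi$, $\int q=1$, and its negative part satisfies $\int q_-\le ce^{-X^2/4}$.*

*Proof.* On the real line, $\Phi$ is even, $0\le\Phi(s)\le e^{-s^2/2}$, and $|\Phi''(s)|\le c(1+s^2)e^{-s^2/4}$. Hence $q$ is real and even, and $|q(x)|\le c\min\{1,x^{-2}\}$. Fourier inversion gives all claims but the last.

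On the rectangle $|\mathrm{Re}\,s|\le2X$, $|\mathrm{Im}\,s|\le X$, the analytic continuation of $\Phi$ is $e^{-s^2/2+\varrho(s)}$, where

$$|\varrho(s)|=|\nu\log(1-s^2/\nu)+s^2|\le|s|^4/\nu\le1/2.$$

For $x\ge0$, move the segment $[-2X,2X]$ of the integral to height $\min\{x,X\}$. On the vertical sides, $|e^{\mathrm isx-s^2/2}|\le e^{-2X^2}$. These sides and the two real tails together contribute at most $4Xe^{-2X^2}$ in absolute value.

If $x\le X$, the shifted segment contributes real part

$$e^{-x^2/2}\int_{-2X}^{2X}e^{-t^2/2}\,\mathrm{Re}\,e^{\varrho(t+\mathrm ix)}\,dt\ge e^{-X^2/2},$$

because $\mathrm{Re}\,e^\varrho\ge1/2$. Thus $q(x)>0$. If $x>X$, the segment contributes at most $ce^{-X^2/2}$ in absolute value. Therefore $\int q_-\le c\int\min\{e^{-X^2/2},x^{-2}\}\,dx\le ce^{-X^2/4}$. □

**Lemma 3.** *Fix $S\subseteq[K]$ and let $U=S^c$. There are weights $\gamma_k\ge0$ with $\sum_{k\in U}\gamma_k\le1$, and for each input block $\mathbf x=(\mathbf x_k)_{k\in[K]}$ a random announcement $Z\sim P_{\mathbf x}$, with the following properties.*

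*(a) $Z$ includes a vector whose law is within total variation $d^{-2}$ of the channel output.*

*(b) For some law $Q$ that depends only on $\mathbf x_S$, the density $dP_{\mathbf x}/dQ$ has the form $\prod_{k\in U}f_k(Z,\mathbf x_k)$.*

*(c) $\mathrm{KL}(P_{\mathbf x}\|Q)\le c\,C^+(U)\big(d+\sum_{k\in U}\gamma_k\|\mathbf x_k\|^2\big)+c\ell^2$.*

*Proof.* It suffices to simulate the noise plus the contribution of $U$. The faded signals of $S$ are added at the end, in the same way under $P_{\mathbf x}$ and $Q$. All sums below run over $U$. We discard users with $a_k=b_k=0$, and the claim is trivial if none remain.

*Case 1: $C^+(U)=C_3(U)$.* Let $\gamma_k\propto\sqrt{a_k^2+b_k^2}$ sum to one. User $k$ announces $\mathbf h_k\odot\mathbf x_k+\mathcal N(0,\gamma_k\mathbf I)$, and the output is the sum of these vectors. Under $Q$, the users announce pure noise. By convexity, the divergence is at most

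$$\sum_k\frac{(a_k^2+b_k^2)\|\mathbf x_k\|^2}{2\gamma_k}=\frac{C_3(U)}2\sum_k\gamma_k\|\mathbf x_k\|^2.$$

*Case 2: $C^+(U)=C_1(U)+\ell^4C_2(U)$.* The fading entries are independent, so we simulate each symbol independently. For scalar inputs $x_k$, the target law is

$$\mathcal N\Big(\sum a_kx_k,\ V\Big),\qquad V=1+\sum b_k^2x_k^2.$$

Take $X=4\sqrt\ell$ and $\nu=\lceil50X^4\rceil$. Let $p$ attain $C_1(U)$, with $p_k=0$ when $a_k=0$. Put $A_p=\sum a_kp_k$, $D=1+\sum b_k^2p_k^2$ and $\lambda_k=a_kp_k/A_p$. For $a_k>0$, the first-order optimality conditions give $p_k>0$ and

$$a_k/p_k=(A_p/D)(b_k^2+\gamma_k'),\tag{7}$$

where $\gamma'_k\ge0$, and $\gamma_k'=0$ unless $p_k=1$. Set $\gamma'_k=0$ when $a_k=0$. Multiplying (7) by $p_k^2$ and summing shows that $\sum\gamma_k'=1$.

The announcement has three parts.

1. Draw $\Theta$ from the Gamma law with shape $\nu+1$ and rate $V$. Independently draw i.i.d. labels $l_0,\dots,l_\nu\in\{0\}\cup U$ with probabilities $e_l/V$, where $e_0=1$ and $e_k=b_k^2x_k^2$. Put $s^2=\nu/(2\Theta)$.
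2. Each user with $a_k>0$ announces $a_kx_k+\mathcal N(0,\lambda_ks^2)$. If there is no such user, announce one $\mathcal N(0,s^2)$ variable instead, and set $\gamma'=0$.
3. The output is the sum of the announcements in part 2 plus $sW$, where $W$ is independent with density $q_+/\int q_+$.

For (a), direct integration against the Gamma density gives

$$\mathbb E\big(1-t^2/(2\Theta)\big)_+^\nu=e^{-Vt^2/2}.\tag{8}$$

If $W$ had the signed density $q$, the output minus $\sum a_kx_k$ would have Fourier transform $\mathbb E[e^{-s^2t^2/2}\Phi(st)]$. This is the left side of (8), so the simulation would be exact. Using $q_+/\int q_+$ costs at most $\int q_-\le d^{-3}$ in total variation per symbol.

Under $Q$, let $\Theta$ have rate one. Let each label be $0$ with probability $1-1/d$, and uniform on $U$ otherwise. Run parts 2 and 3 with zero inputs.

Under $P_{\mathbf x}$, part 1 has density $\Theta^\nu e^{-\Theta V}\prod_je_{l_j}/\nu!$, since the powers of $V$ cancel. This factors over the users, and so does the density of part 2. Part 3 is the same under both laws. This proves (b).

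For (c), the divergence of part 1 is at most

$$(\nu+1)\big[\log V+(1-1/V)\log(dK)+2/d\big]\le c\ell^3\log V+c\ell^2/d,$$

where we used $K\le d$. Let $b_U^2=\sum b_k^2$ and $\gamma''_k=b_k^2/b_U^2$, with $\gamma''=0$ if $b_U=0$. The tangent bound for the logarithm at $1+b_U^2$ gives

$$\log V\le\log(1+b_U^2)\Big(1+\sum\gamma_k''x_k^2\Big)\le\ell\,C_2(U)\Big(1+\sum\gamma_k''x_k^2\Big).$$

Next, $\mathbb Es^{-2}=2(\nu+1)/(\nu V)\le4/V$. By (7), the expected divergence of part 2 is at most

$$\frac2V\sum_{a_k>0}\frac{a_k^2x_k^2}{\lambda_k}\le\frac{2C_1(U)}V\sum(b_k^2+\gamma_k')x_k^2\le2C_1(U)\Big(1+\sum\gamma_k'x_k^2\Big).$$

Take $\gamma=(\gamma'+\gamma'')/2$ and sum over the $d$ symbols. □

We next define the hard loss. In the rest of this appendix, $J\le d/2$ is the length of the chain. Put $\beta=1/200$, $\tau=\beta/8$ and $\rho=10\sqrt J$. Fix smooth functions $\phi,\omega,\chi$ with values in $[0,1]$ such that:

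- $\phi=0$ on $(-\infty,\tau]$, $0\le\phi'\le3$, and $\phi(s)\ge\min\{2s,1\}$ for $s\ge4\tau$;
- $\omega=1$ on $[0,1]$, $\omega=0$ on $[2,\infty)$, and $|\omega'|\le2$;
- $\chi=1$ on $[0,1/10]$, $\chi=0$ on $[1/5,\infty)$, and $|\chi'|\le20$.

Let $\psi(s)=\int_0^s\phi$. For orthonormal $\mathbf u_1,\dots,\mathbf u_J$ and $1\le i\le J$, write $s_j=\langle\mathbf w,\mathbf u_j\rangle$ and $\mathbf r=\mathbf w-\sum_{j\le i}\phi(s_j)\mathbf u_j$.

On the open set $\|\mathbf r\|<1/4$, no $s_j$ with $j\le i$ lies in $[1/4,3/4]$, because $|s-\phi(s)|\ge1/4$ on that interval. Hence the least index $j_*\le i$ with $s_{j_*}<1/4$ is locally constant where it exists, and $|s_{j_*}|\le1/4$. Let $H=\chi(\|\mathbf r\|)s_{j_*}$ there, and $H=0$ everywhere else. This function is smooth. Define

$$F_i(\mathbf w)=\tfrac12\|\mathbf w\|^2-\omega(\|\mathbf w\|/\rho)\sum_{j\le i}\psi(s_j)-\beta H,\qquad E_i=\Big\{\mathbf w:\Big\|\mathbf w-\sum_{j\le i}\mathbf u_j\Big\|\le\tfrac15\Big\}.$$

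**Lemma 4.** *There is a universal $c_0\ge1$ with the following properties.*

*(a) $F_J$ is $c_0$-smooth, and $F_J(\mathbf 0)-\inf F_J\le J$.*

*(b) $\|\nabla F_J\|\ge\beta/2$ outside $E_J$.*

*(c) Suppose $\mathbf w\notin E_i$, and either $\|\mathbf w\|>2\rho$ or $s_j<\tau$ for all $j>i$. Then $\nabla F_J(\mathbf w)=\nabla F_i(\mathbf w)$ and $\mathbf w\notin E_J$.*

*(d) Fix $\mathbf w$ and $\mathbf u_1,\dots,\mathbf u_{i-1}$. Then $\nabla F_i(\mathbf w)$ is smooth in $\mathbf u_i$. Its derivative in a tangent direction $\mathbf e$ is $\vartheta\mathbf e+\langle\mathbf w,\mathbf e\rangle\mathbf z$, where $\vartheta$ and $\mathbf z$ do not depend on $\mathbf e$, satisfy $|\vartheta|,\|\mathbf z\|\le c_0$, and vanish if $\|\mathbf w\|>2\rho$.*

*Proof.* The sum $\sum\psi(s_j)$ lies in $[0,\sqrt J\|\mathbf w\|]$. Its gradient has norm at most $\sqrt J$, and its Hessian has norm at most $3$. So the middle term of $F_i$ has a bounded Hessian and a gradient of norm at most $5\sqrt J$.

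The Jacobian $\nabla\mathbf r=\mathbf I-\sum\phi'(s_j)\mathbf u_j\mathbf u_j^{\mathsf T}$ has norm at most $2$, so $\|\nabla H\|\le11$. The Hessian of $\|\mathbf r\|^2$ is $2(\nabla\mathbf r)^2-2\sum\phi''(s_j)\langle\mathbf r,\mathbf u_j\rangle\mathbf u_j\mathbf u_j^{\mathsf T}$, which is bounded on the support of $H$. Hence $H$ has a bounded Hessian. Finally, $F_J(\mathbf 0)=0$ and $F_J\ge-J/2-\beta/4$. This proves (a).

For (b), if $\|\mathbf w\|\ge\rho$, then $H$ vanishes nearby and $\|\nabla F_J\|\ge5\sqrt J$. Otherwise $\nabla F_J=\mathbf r-\beta\nabla H$. If $\|\mathbf r\|>1/10$, its norm is at least $1/10-11\beta\ge\beta/2$. If $\|\mathbf r\|\le1/10$ and $\mathbf w\notin E_J$, then $j_*$ exists and

$$\langle\nabla F_J,\mathbf u_{j_*}\rangle=s_{j_*}-\phi(s_{j_*})-\beta\le4\tau-\beta=-\beta/2.$$

For (c), both losses equal $\frac12\|\mathbf w\|^2$ beyond radius $2\rho$. In the other case, their middle terms and their vectors $\mathbf r$ agree near $\mathbf w$. Since $\mathbf w\notin E_i$, either $\|\mathbf r\|>1/5$ or an index $j_*\le i$ exists, so their terms $H$ agree as well. For $i<J$, points of $E_J$ have $s_J\ge4/5$ and norm below $2\rho$, so $\mathbf w\notin E_J$.

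For (d), let $\tilde\phi(s)=\phi(s)+(s-\phi(s))\phi'(s)$ and write $\chi(\|\mathbf r\|)=\tilde\chi(\|\mathbf r\|^2)$. Then

$$\nabla F_i=\mathbf w-\omega\sum\phi(s_j)\mathbf u_j-\frac{\omega'\,\mathbf w}{\rho\|\mathbf w\|}\sum\psi(s_j)-\beta\tilde\chi\,\mathbf u_{j_*}-2\beta\tilde\chi'\,s_{j_*}\Big(\mathbf w-\sum\tilde\phi(s_j)\mathbf u_j\Big),$$

with the last two terms omitted where $j_*$ is undefined. The vector $\mathbf u_i$ appears explicitly with a bounded coefficient, and otherwise only through $s_i$. The derivative in $s_i$ is bounded, because $\tilde\phi$ and $\tilde\phi'$ are bounded, $\partial\|\mathbf r\|^2/\partial s_i=-2\tilde\phi(s_i)$, and the last bracket equals $(\nabla\mathbf r)\mathbf r$. □

Take $J=\lfloor\beta^2N/(16c_0)\rfloor$, so that $J\asymp N$ and $J\le N$. With $\Lambda=4c_0\delta/(\beta\mu)$, let

$$F(\mathbf w)=(\mu\Lambda^2/c_0)\,F_J(\mathbf w/\Lambda).$$

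This loss is $\mu$-smooth, has initial gap at most $R$, and has gradient norm at least $2\delta$ outside $\Lambda E_J$.

We work in the units of $F_J$. A query outside $E_J$ returns $\nabla F_J(\mathbf w)+\varsigma\boldsymbol\xi$, with $\boldsymbol\xi$ standard Gaussian. A query in $E_J$ is answered exactly. We take $\varsigma^2=\beta^2n/(32d)$ if $n\ge2$, and $\varsigma=0$ otherwise. In the original units, the variance is zero or $n\delta^2/2\le\epsilon\delta^2+\sigma^2$, so (1) holds.

Fix $S$ and $U=S^c$. With the weights of Lemma 3, let $\mathcal E_t=\sum_{k\in U}\gamma_k\|\mathbf x_{k,t}\|^2/d$.

Consider the following *one-link experiment*. Fix $\mathbf u_1,\dots,\mathbf u_{i-1}$, all random seeds of the protocol, the states of all parties, and their current queries. Draw $\mathbf u=\mathbf u_i$ uniformly from the unit sphere orthogonal to $\mathbf u_1,\dots,\mathbf u_{i-1}$. Run $B$ rounds, answering each query $\mathbf w_{k,t}$ with $\nabla F_i(\mathbf w_{k,t})+\varsigma\boldsymbol\xi_{k,t}$.

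Call the $KB$ queries chosen after rounds $1,\dots,B$ the *candidates*. The link is *cheap* if, for some $t\le B$, a candidate chosen after round $t$ lies in $E_i$ and $\mathcal E_1+\dots+\mathcal E_t\le B$.

**Lemma 5.** *There is a universal $c'\in(0,1/2)$ such that the link is cheap with probability at most $1/8$ for every integer $B\ge1$ satisfying either of these conditions:*

*(I) the protocol is PS-driven, $S=\emptyset$, and $B\le c'/C^+(U)$;*

*(II) $B\le c'\min\{n/(|S|+1),\ \sqrt{n/C^+(U)}\}$.*

*Proof.* In both cases $B\le B^*$, so $\ell^2KJB\le d/c_1$.

*Step 1: announcements.* Replace the channel by Lemma 3, and let the users react only to the simulated output. This changes the probability of a cheap link by at most $B/d^2\le1/d$.

Before each transmission, let every $k\in U$ independently raise an alarm with probability $1-\exp(-\gamma_k\|\mathbf x_{k,t}\|^2/(dB))$. Announce the least index with an alarm, or that there is none. At the first alarm, stop without transmitting. Let $\mathcal H$ be the event that a candidate chosen before stopping lies in $E_i$. A cheap path survives until its hit with probability at least $1/e$, so

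$$\Pr(\text{cheap})\le e\Pr(\mathcal H)+1/d.\tag{9}$$

We have $\mathcal E_te^{-\mathcal E_t/B}\le B(1-e^{-\mathcal E_t/B})$, and the probabilities of a first alarm in the various rounds sum to at most one. Hence the expected sum of $\mathcal E_t$ over completed transmissions is at most $B$.

Let $\Pi_0$ be the list of all announcements. Build a reference law for $\Pi_0$ from the laws $Q$ of Lemma 3 and uniform laws for the alarm indices. It depends only on $(\mathbf u,\boldsymbol\xi_S)$, and on neither of them if $S=\emptyset$. By the chain rule and Lemma 3(c), the expected divergence of the law of $\Pi_0$ given $(\mathbf u,\boldsymbol\xi)$ from this reference is at most

$$cBd\,C^+(U)+c\ell^2B.\tag{10}$$

*Step 2: case (I).* Here (10) bounds $I(\mathbf u;\Pi_0)$, and the candidates are functions of $\Pi_0$. For a candidate $\mathbf w$, let $\mathbf w^\circ$ be the unit vector along $\mathbf w-\sum_{j<i}\mathbf u_j$, or a fixed unit vector if this difference is zero.

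If $\mathbf w\in E_i$, then $\langle\mathbf w^\circ,\mathbf u\rangle\ge0.9$. Were $\mathbf u$ independent of $\Pi_0$, the spherical cap bound would give $\mathcal H$ probability at most $KBe^{-d/5}$. Data processing for the indicator of $\mathcal H$ yields

$$\Pr(\mathcal H)\le\frac{I(\mathbf u;\Pi_0)+\log2}{d/5-\log(KB)}\le c\,(c'+1/c_1).$$

Together with (9), this settles case (I) for small $c'$ and large $c_1$.

*Step 3: an estimator for case (II).* Now $n\ge2$, so $\varsigma>0$. After the experiment, give everybody $\tilde{\mathbf u}=\mathbf u+d^{-1/4}\boldsymbol\xi_0$, where $\boldsymbol\xi_0$ is a fresh standard Gaussian vector. A candidate *passes* if $\langle\mathbf w^\circ,\tilde{\mathbf u}\rangle\ge0.7$.

Announce the least index of a user with a passing candidate. That user announces $\mathbf f=\mathbf w^\circ+\mathcal N(0,\mathbf I/d)$ for its first such candidate. If there is none, put $\mathbf f=\mathbf 0$. Let $\Pi$ consist of $\Pi_0$ and these announcements.

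Except with probability $2KBe^{-\sqrt d/50}$, all candidates satisfy $|\langle\mathbf w^\circ,\tilde{\mathbf u}-\mathbf u\rangle|\le0.2$. On that event, every candidate in $E_i$ passes, and every passing candidate has $\langle\mathbf w^\circ,\mathbf u\rangle\ge1/2$. Thus

$$\mathbb E\langle\mathbf f,\mathbf u\rangle\ge\tfrac12\Pr(\mathcal H)-1/d,\qquad\mathbb E\|\mathbf f\|^2\le2.\tag{11}$$

Write $\boldsymbol\xi_k=(\boldsymbol\xi_{k,t})_{t\le B}$, and let $\mathcal G$ be the $\sigma$-field generated by $(\mathbf u,\boldsymbol\xi_0,\boldsymbol\xi_S,\Pi)$. Given $(\mathbf u,\boldsymbol\xi_0,\boldsymbol\xi_S)$, the likelihood of $\Pi$ factors over the $\boldsymbol\xi_k$ with $k\in U$. This follows from Lemma 3(b), and from the fact that announcing a least index imposes a separate condition on each user. So these $\boldsymbol\xi_k$ remain independent given $\mathcal G$.

Let $\Delta_k$ be the divergence of the law of $\boldsymbol\xi_k$ given $\mathcal G$ from its prior. The final announcements add at most $\log(K+1)+d/2$ to (10). Hence

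$$\sum_{k\in U}\mathbb E\Delta_k=I(\boldsymbol\xi_U;\Pi\mid\mathbf u,\boldsymbol\xi_0,\boldsymbol\xi_S)\le cd\,\big(B\,C^+(U)+1\big).\tag{12}$$

*Step 4: the score.* The joint density of the oracle answers, $\tilde{\mathbf u}$ and $\Pi$ depends on $\mathbf u$ only through the Gaussian densities of the answers and of $\tilde{\mathbf u}$. By Lemma 4(d), its score $\mathbf s$ is the projection onto the tangent space at $\mathbf u$ of

$$\frac1\varsigma\sum_k\mathbf Y_k+\frac1\varsigma\sum_{k,t}\langle\mathbf z_{k,t},\boldsymbol\xi_{k,t}\rangle\mathbf w_{k,t}+d^{1/4}\boldsymbol\xi_0,\qquad\mathbf Y_k=\sum_t\vartheta_{k,t}\boldsymbol\xi_{k,t}.\tag{13}$$

Terms after stopping are zero. The Gaussian means have bounded derivatives in $\mathbf u$, so we may differentiate under the integral. The tangential divergence of $\mathbf u\mapsto\mathbb E[\mathbf f\mid\mathbf u]$ is then $\mathbb E[\langle\mathbf f,\mathbf s\rangle\mid\mathbf u]$. The divergence theorem on the sphere, which has dimension $d-i$, gives

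$$(d-i)\,\mathbb E\langle\mathbf f,\mathbf u\rangle=\mathbb E\langle\mathbf f,\mathbf s\rangle\le\big(2\,\mathbb E\|\mathbb E[\mathbf s\mid\mathcal G]\|^2\big)^{1/2}.\tag{14}$$

The projection is $\mathcal G$-measurable, so we may drop it when bounding the right side.

The coefficients in (13) are determined before $\boldsymbol\xi_{k,t}$ is drawn. Hence $\mathbb E\langle\mathbf Y_k,\mathbf Y_l\rangle=0$ for $k\ne l$, and

$$\mathbb E\Big\|\sum_{k\in S}\mathbf Y_k\Big\|^2\le c_0^2Bd|S|,\qquad\mathbb E\Big\|\sum_{k,t}\langle\mathbf z_{k,t},\boldsymbol\xi_{k,t}\rangle\mathbf w_{k,t}\Big\|^2\le4c_0^2\rho^2KB\le cBd.$$

For fixed $(\mathbf u,\Pi)$, the coefficient $\vartheta_{k,t}$ is a function of $\boldsymbol\xi_{k,1},\dots,\boldsymbol\xi_{k,t-1}$ alone. So the $\mathbf Y_k$ with $k\in U$ are independent given $\mathcal G$, and for distinct $k,l\in U$,

$$\mathbb E\big\langle\mathbb E[\mathbf Y_k\mid\mathcal G],\mathbb E[\mathbf Y_l\mid\mathcal G]\big\rangle=\mathbb E\langle\mathbf Y_k,\mathbf Y_l\rangle=0.$$

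Moreover, if $(\mathbf u,\Pi)$ is held fixed and $\boldsymbol\xi_k$ is drawn from its prior, then $\mathbb Ee^{\langle\mathbf v,\mathbf Y_k\rangle}\le e^{c_0^2B\|\mathbf v\|^2/2}$ for every $\mathbf v$. Apply the variational inequality $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$ with $g=\langle\mathbf v,\mathbf Y_k\rangle$, and optimize over $\mathbf v$. This gives

$$\|\mathbb E[\mathbf Y_k\mid\mathcal G]\|^2\le2c_0^2B\,\Delta_k.$$

We insert these bounds and (12) into (14), and use $\varsigma^2\asymp n/d$ and $d-i\ge d/2$. The result is

$$\mathbb E\langle\mathbf f,\mathbf u\rangle\le c\Big(\frac{B^2C^+(U)+B(|S|+1)}n+\frac1{\sqrt d}\Big)^{1/2}\le c\,(c'+d^{-1/2})^{1/2}.$$

For small $c'$ and large $c_1$, (9) and (11) finish the proof. □

We now prove the theorem. Draw $(\mathbf u_1,\dots,\mathbf u_J)$ as a uniformly random orthonormal frame. Extend a $\delta$-accurate protocol by silent rounds after round $T$, in which every user queries the output. Suppose, for contradiction, that $T<J$, or that $T\le JB/18$ for some $B$ covered by Lemma 5.

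Define an *ideal run* with a counter $i$, initially zero, and put $E_0=\mathbb R^d$. In each round, once the queries are chosen, increase the counter by one if a query lies in $E_i$. Stop if the counter reaches $J+1$. Otherwise answer with $\nabla F_i+\varsigma\boldsymbol\xi$, using the updated $i$.

While the counter is $i$, the later vectors are uniform in the orthogonal complement, given the history and $\mathbf u_1,\dots,\mathbf u_i$. Call the run *bad* if, by round $T+1$, some query chosen at counter $i$ has $\|\mathbf w\|\le2\rho$ and $s_j\ge\tau$ for some $j>i$. The spherical cap bound gives

$$\Pr(\text{bad})\le K(T+1)J\exp\Big(-\frac{(d-J)\tau^2}{8\rho^2}\Big)\le\frac18,$$

because $d/J\ge c_1\ell^2$ and $K,T,J\le d$.

In a run that is not bad, no query up to round $T+1$ lies in the set $E_i$ of the updated counter $i\le J$. By Lemma 4(c), the real and ideal runs with the same randomness then coincide until the ideal run stops. The output can lie in $E_J$ only if the counter reaches $J+1$ by round $T+1$. This is impossible if $T<J$.

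Otherwise $T\le JB/18$. Let link $i$ consist of the rounds answered at counter $i$. Conditionally on its start, it evolves as the one-link experiment until it ends. By Lemma 5 and Markov's inequality, at least $J/2$ links are cheap with probability at most $1/4$.

A completed link that is not cheap uses more than $B$ rounds or more than $B$ units of $\sum\mathcal E_t$. So if all links are completed in time and fewer than $J/2$ are cheap, then

$$T+\sum_{t\le T}\mathcal E_t>JB/2\ge9T.$$

In the real run $\mathbb E\sum_{t\le T}\mathcal E_t\le T$, so this has probability at most $1/8$.

In either case, the output lies in $E_J$ with probability at most $1/8+1/4+1/8=1/2$. For some frame we then have $\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\ge2\delta^2$, a contradiction.

We have shown that, for every $S$,

$$T\gtrsim N\Big(1+\min\Big\{\frac n{|S|+1},\sqrt{\frac n{C^+(S^c)}}\Big\}\Big),\tag{15}$$

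and that PS-driven protocols also satisfy $T\gtrsim N/C^+([K])$.

If $1/C^+(S^c)\le n$ or $S\ne\emptyset$, the term of $S$ in $\mathsf B(C^+)$ is at most twice the minimum in (15). In the remaining case, that term is at most $2/C^+([K])$, while the minimum in (15) equals $n$. Both claims of Theorem 2 follow. ∎

## Appendix C: Proofs of the Corollaries

*Corollary 1.* Since $b_k\le a_k$, we have $C^+\le C_3\le2C_0$, and Theorem 2 gives the lower bound.

For the upper bound, take $B=\lceil\mathsf B(C_0)\rceil$ and apply Lemma 1 with every $b_k$ replaced by zero. Case (i) is impossible, so some $p$ satisfies $\alpha\sum a_k^2p_k^2\le6A_p^2$ and $\theta\le6A_p^2$. On the true channel,

$$\theta\sum b_k^2p_k^2\le(1+\alpha)\sum a_k^2p_k^2\le7A_p^2.$$

The first inequality in (5) now gives $\mathbb E\|\hat{\mathbf g}_j\|^2\le33r_j$, and the rest of the proof of Theorem 1 is unchanged. ∎

*Corollary 2.* The assumptions give $Kb^2\ge1/2$. If $|S|<K/2$, taking all $p_k=1$ shows that $C(S^c)\ge K\kappa/10+1/4$. If $|S|\ge K/2$, then $n/|S|\le2n/K$. Theorem 1 gives the upper bound.

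By Cauchy–Schwarz, $C_1([K])\le K\kappa$, so $C^+([K])\le K\kappa+\ell^4$. The lower bound follows from (15) with $S=[K]$ and with $S=\emptyset$. ∎
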